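\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\T}{\top}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 --}}

\begin{document}

\title{Fitting an ellipsoid of minimal rank\\ to a quadratic number of random points}
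\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ellipsoid fit of $x_1,\dots,x_n\in\R^d$ is a matrix $\Sigma\succeq0$ with $x_i^\T\Sigma x_i=1$ for all $i$. For Gaussian points, Bandeira, Maillard, Mendelson and Paquette showed that a fit exists with high probability when $n\le d^2/C$, and the threshold for existence is now known to be $d^2/4$. We determine the smallest rank of a fit. For all $n\le d^2/C$, with high probability it is exactly the least integer $r$ such that $rd-r(r-1)/2\ge n$. Thus fits of rank $r$ exist until the number of equations equals the number of unknowns, and disappear with the next point. We also prove that this formula does not extend to the whole feasible phase: it fails at $n=0.228\,d^2$, and as $n/d^2$ approaches $1/4$ every fit has rank at least $(1/2-o(1))d$.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent with law $\mcN(0,\Id_d/d)$. A \emph{fit} is a matrix $\Sigma\succeq 0$ such that $x_i^\T\Sigma x_i=1$ for all $i\in[n]$. Bandeira, Maillard, Mendelson and Paquette \cite{BMMP} proved that, for each $\beta\ge1$, a fit exists with probability at least $1-C(\beta)n^{-\beta}$ if $n\le\alpha(\beta)d^2$. The conjecture of \cite{SCPW,SPW} that feasibility has a sharp threshold at $n\sim d^2/4$ was then proved in \cite{MW,CPTX,KS}. The range of $n$ is therefore settled to first order, and we strengthen the conclusion instead, by asking how small the rank of a fit can be. A fit of rank at most $r$ is the same as a linear map $\R^d\to\R^r$ that sends every point onto the unit sphere.

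Let $\rk(n,d)$ be the smallest rank of a fit, with $\rk(n,d)=\infty$ if there is none. The positive semidefinite matrices of rank $r$ form a manifold of dimension
\[
D(r):=rd-\frac{r(r-1)}2 .
\]
Comparing equations with unknowns gives, almost surely and for $n\le D(d)$,
\[
\rk(n,d)\ \ge\ r_\star(n,d):=\min\{r: D(r)\ge n\}=\Big\lceil d+\tfrac12-\sqrt{(d+\tfrac12)^2-2n}\,\Big\rceil .
\]
This count ignores both positivity and the fact that the solutions must be real. Our main result is that it is nevertheless exact for a quadratic number of points. It is proved in Section~\ref{sec:main}.

\begin{theorem}[The exact minimal rank]\label{thm:main}
There are universal constants $\alpha>0$ and $d_0$ such that, for all $d\ge d_0$ and $1\le n\le\alpha d^2$,
\[
\PP\big[\rk(n,d)=r_\star(n,d)\big]\ \ge\ 1-\exp(-d^{1/100}).
\]
Moreover, for any $\eps>0$, and with $\alpha,d_0$ depending on $\eps$, the fit of rank $r_\star(n,d)$ can be chosen so that its nonzero eigenvalues are within a factor $1+\eps$ of each other.
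\end{theorem}

\head{A transition with no window}
Reveal the points one by one. By Theorem~\ref{thm:main} and a union bound, with high probability the following holds simultaneously for all $r\le\alpha d$: the first $D(r)$ points have a fit of rank $r$, and the first $D(r)+1$ points do not.

\medskip
It is natural to ask whether $\alpha$ can be any number below $1/4$. Our second result, proved in Section~\ref{sec:lower}, shows that it cannot. Let $\varrho(y)=\sqrt{4-y^2}/(2\pi)$. For $\kappa\in(0,1]$ define $y_\kappa\in[-2,2)$ and $a(\kappa)$ by
\[
\int_{y_\kappa}^2\varrho(y)\rd y=\kappa,\qquad a(\kappa):=\frac12\int_{\max(y_\kappa,0)}^2y^2\varrho(y)\rd y .
\]

\begin{theorem}[An obstruction at higher density]\label{thm:lower}
Fix $\kappa\in(0,1]$. If $\liminf_{d\to\infty} n/d^2>a(\kappa)$, then $\PP[\rk(n,d)>\kappa d]\to1$.
\end{theorem}

For $\kappa\le1/2$, the substitution $y_\kappa=2\cos\vartheta$ gives $\kappa=(2\vartheta-\sin2\vartheta)/(2\pi)$ and $a(\kappa)=(4\vartheta-\sin4\vartheta)/(8\pi)$. At $\vartheta=1.18$ one finds $a(\kappa)<0.228<\kappa-\kappa^2/2$. Hence $\rk(n,d)>r_\star(n,d)$ with high probability when $n\sim0.228\,d^2$, although fits still exist. Also $a(\kappa)<1/4$ for every $\kappa<1/2$. So near the feasibility threshold all fits have rank at least $(1/2-o(1))d$, whereas $r_\star\approx0.293\,d$.

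\head{What remains open}
The constant $\alpha$ given by our proof is very small, and we do not locate the density at which the formula $\rk=r_\star$ stops holding. The proof does not provide an efficient algorithm.

\subsection{Motivation and related literature}

Ellipsoid fitting comes from the work of Saunderson, Chandrasekaran, Parrilo and Willsky on diagonal plus low-rank decompositions \cite{SCPW,SPW}. It is also the semidefinite relaxation of the system $\langle x_i,u\rangle^2=1$, $i\in[n]$; see \cite{PTVW} for this and other connections. The rank measures how far one has to relax this system before it becomes solvable.

\head{Feasibility}
Fits were constructed for $n\le d^2/\mathrm{polylog}(d)$ in \cite{PTVW,KD}, and for $n\le d^2/C$ in \cite{BMMP,HKPX,TW}. Bandeira and Maillard \cite{BM} found the threshold $d^2/4$ for an approximate version of the problem. The exact problem was solved by Misiakiewicz and Wen \cite{MW}, by de la Cerda, Potechin, Tulsiani and Xu \cite{CPTX}, and by Koehler and Sohn \cite{KS}, who also treat independent sub-Gaussian coordinates. The fits obtained in \cite{MW,KS} have full rank.

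\head{Earlier results on the rank}
The only general upper bound that we know is that of Barvinok and Pataki \cite{Bar,Pat}: if there is a fit, there is one whose rank satisfies $r(r+1)/2\le n$. This gives rank about $\sqrt{2n}$, while $r_\star$ is of order $\lceil n/d\rceil$. For instance, at $n=2d-1$ it gives about $2\sqrt d$, and the true value is $2$. Using the replica method, Maillard and Kunisky \cite{MK} predicted that fits have rank about $d/2$ at the feasibility threshold. Theorem~\ref{thm:lower} proves the corresponding lower bound.

\head{Random real equations}
With $\Sigma=UU^\T$, Theorem~\ref{thm:main} says that a square system of random quadratic equations, modulo rotations of $U$, has a real solution. Barvinok and Rudelson \cite{BR} give a criterion for the solvability of quadratic systems with far fewer equations than unknowns. Subag \cite{Sub} treats square systems of rotation-invariant Gaussian polynomials by a second moment argument. In our problem two typical candidates of rank $\kappa d$ have correlation about $\kappa$, so one expects a direct second moment argument to lose a factor exponential in $n$.

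\head{The method and its sources}
We add the points one at a time. Two properties then sustain each other: the set of solutions is not too small, and most pairs of solutions are weakly correlated. Adding one constraint at a time goes back to Talagrand's work on the perceptron \cite{Tal}, and a bootstrap of this type was used for the symmetric perceptron by Perkins and Xu \cite{PX} and by Altschuler \cite{Alt}. To run it up to the last equation we need correlation bounds with the exact singularity at nearby pairs. We also need a lower tail bound that holds for constraints of exponentially small width. The latter is a small ball estimate in the spirit of \cite{CW,NSV}, which we derive from Cartan's minimum modulus theorem and the Gaussian rotation trick of Maurey and Pisier.

The proof of Theorem~\ref{thm:lower} adapts the infeasibility argument of \cite{MW} to a rank constraint. The splitting into a spectral head and a bulk is theirs, and the Gaussian comparison builds on \cite{BM,MS}.

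\subsection{Correlation matrices in a random subspace}

A correlation matrix is a positive semidefinite matrix with unit diagonal. Through the correspondence of \cite{SCPW}, Theorem~\ref{thm:main} has the following form.

\begin{corollary}\label{cor:subspace}
Let $d\ge d_0$ and $d\le n\le\alpha d^2$, and let $V$ be a uniformly random $d$-dimensional subspace of $\R^n$. With probability at least $1-\exp(-d^{1/100})$, the smallest rank of a correlation matrix with range in $V$ is $r_\star(n,d)$.
\end{corollary}

\begin{proof}
Realize $V$ as the range of the matrix $X$ with rows $x_i^\T$, which is injective almost surely. The positive semidefinite matrices with range in $V$ are the matrices $X\Sigma X^\T$ with $\Sigma\succeq0$. Such a matrix has the same rank as $\Sigma$, and has unit diagonal exactly when $\Sigma$ is a fit.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

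\noindent\textbf{Notation --}
From now on we rescale the points so that $x_i\sim\mcN(0,\Id_d)$. This does not change $\rk(n,d)$. Except in Section~\ref{sec:lower}, the letters $c,C$ and the constants in $O(\cdot)$ are positive and universal, and their values can change. We write $\mcS_k$ for the symmetric $k\times k$ matrices with the Frobenius inner product, and $\theta$ for a uniform unit vector of $\R^r$. Inner products and norms of functions are those of $L^2$ of the standard Gaussian measure. The component of $f$ of Hermite degree $k$ is $f^{(k)}$, and $f^{\le k}$, $f^{>k}$ are the corresponding sums.

\subsection{The dimension count}

Write $x_i=\|x_i\|\omega_i$ and suppose that $n>D(r)$. The positive semidefinite matrices of rank at most $r$ form a finite union of smooth manifolds of dimension at most $D(r)$. Their image under $\Sigma\mapsto(\omega_i^\T\Sigma\omega_i)_{i\le n}$ is thus a null set of $\R^n$. The vector $(\|x_i\|^{-2})_{i\le n}$ has a density and is independent of the $\omega_i$, so almost surely it avoids this set. This proves $\rk(n,d)\ge r_\star(n,d)$.

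If $n\le d=D(1)$, solving $\langle u,x_i\rangle=1$ gives the fit $uu^\T$. In general $D(r)\ge rd/2$, so $r_\star\le 2n/d+1$. Since removing points preserves a fit, Theorem~\ref{thm:main} follows from the next proposition, with $\alpha=\kappa/4$ and $\Sigma=UU^\T/r$.

\begin{proposition}\label{prop:main}
For every sufficiently small $q_0>0$ there are $\kappa>0$ and $d_0$ with the following property. If $d\ge d_0$ and $2\le r\le\kappa d$, then with probability at least $1-\exp(-d^{1/100})$ there is $U\in\R^{d\times r}$ such that $\|U^\T U-\Id_r\|_\op\le q_0^2$ and $\|U^\T x_i\|^2=r$ for all $i\le D(r)$.
\end{proposition}

\subsection{A weighted count of approximate fits}

We choose $q_0$ small, then $\kappa$ small in terms of $q_0$, and then $d_0$ large. We distinguish two regimes:
\[
\begin{array}{llll}
\text{\emph{small rank}:}& r\le d^{1/20},& q:=d^{-1/4},&\eta:=q^2/r;\\[2pt]
\text{\emph{large rank}:}& r> d^{1/20},& q:=q_0,&\eta:=q^2 .
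\end{array}
\]
In both regimes $d^{-1/4}\le q\le q_0$, and we set
\[
D:=D(r),\quad \sigma:=e^{-7rd},\quad J:=[r-\sigma,r+\sigma],\quad \Lambda:=\frac{qrd}{512},\quad K:=\lfloor d^{1/40}\rfloor,\quad b:=e^{40}.
\]
Let $\mu$ be the law of $S=OAO^\T$. Here $O\in\R^{d\times r}$ is a uniformly random orthonormal frame, and $A$ is independent of $O$ and uniform in
\[
\mcA:=\{A\in\mcS_r:\ \|A-\Id_r\|_\op\le\eta,\ |\Tr A-r|\le\eta\}.
\]
For such $S$, and $x\sim\mcN(0,\Id_d)$, define
\[
\pi_S:=\PP[x^\T Sx\in J],\qquad f_S(x):=\frac{\ind\{x^\T Sx\in J\}}{\pi_S},\qquad Z_m:=\int\prod_{i=1}^mf_S(x_i)\,\mu(\mathrm dS).
\]
If $Z_D>0$, all $D$ equations can be solved up to an error $\sigma$. This error is small enough to be removed, as we show in Section~\ref{sec:exact}.

\begin{lemma}[From approximate to exact fits]\label{lem:exact}
The probability that $Z_D>0$ and that there is no matrix $U$ as in Proposition~\ref{prop:main} is at most $e^{-d}$.
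\end{lemma}

\subsection{Correlations between two candidates}

For $S=OAO^\T$ and $S'=O'A'O'^\T$, let $t_1,\dots,t_r$ be the squared singular values of $O^\T O'$. For $\mu\otimes\mu$-almost every pair all $t_j$ are less than $1$, and we only consider such pairs. Put
\[
Q:=\frac1r\sum_{j=1}^rt_j,\qquad G:=\prod_{j=1}^r(1-t_j)^{1/(2r)},\qquad \Delta:=\frac{\|S-S'\|_F}{\sqrt r},\qquad R:=\langle f_S,f_{S'}\rangle,
\]
and $\bar R:=\max(R,1)$. We call $Q$ the overlap. Note that $G\le e^{-Q/2}$ and $\Delta\le4$.

\begin{lemma}[Pair correlations]\label{lem:pair}
The following bounds hold.
\begin{itemize}
\item[$(i)$] $R\le C\,G^{-3/4}\Delta^{-1/4}$.
\item[$(ii)$] $R\le G^{-1}\exp(Cq^2-Q/64)$.
\item[$(iii)$] If $Q\le q$, then $R\le1+Cq^2$.
\item[$(iv)$] If $Q\le q$, then $|\langle f_S^{>k},f_{S'}^{>k}\rangle|\le Cb^{-k}$ for all $0\le k\le K$.
\end{itemize}
\end{lemma}

\begin{lemma}[Volume of nearby pairs]\label{lem:volume}
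Let $p:=r(r+1)/2$. For all $\tau>0$,
\[
\iint G^{-r(d-2r)}\,\ind\{\Delta\le\tau\}\rd\mu\rd\mu\ \le\ \Big(\frac{Cd}{r\eta}\Big)^{r^2}\tau^{r^2+p}.
\]
\end{lemma}

These lemmas are proved in Sections~\ref{sec:pair} and~\ref{sec:volume}. Together they show that pairs of large overlap are negligible, even with $D$ equations.

\begin{corollary}\label{cor:energy}
We have $\iint_{Q>q}\bar R^{D}\rd\mu\rd\mu\le e^{-\Lambda}$.
\end{corollary}

\begin{proof}
Let $\ell:=r^2+p-1/D\le2r^2$, so that $D-1/D=r(d-2r)+\ell$. The right-hand sides of $(i)$ and $(ii)$ are at least $1$ (take $C\ge2$), so they also bound $\bar R$. We write
\[
\bar R^D=\bar R^{1/D}\cdot\bar R^{4\ell}\cdot\bar R^{D-1/D-4\ell}.
\]
The first factor is at most $C$, because $\bar R\le1/\pi_S\le C\sqrt r/\sigma$ by eq.~\eqref{eq:pi} below. We bound the second factor by $(i)$. In the third, the exponent is at least $rd/2$, and $(ii)$ gives $\bar R\le G^{-1}e^{-q/128}$ on $\{Q>q\}$. Hence on this set
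\[
\bar R^D\le C^{r^2}e^{-2\Lambda}\,G^{-r(d-2r)}\Delta^{-\ell}.
\]
Apply Lemma~\ref{lem:volume} on each of the sets $\{2^{1-j}<\Delta\le2^{2-j}\}$, $j\ge0$. This gives
\[
\iint_{Q>q}\bar R^D\rd\mu\rd\mu\le e^{-2\Lambda}\Big(\frac{Cd}{r\eta}\Big)^{r^2}\sum_{j\ge0}2^{-j/D}\le e^{-2\Lambda}\Big(\frac{Cd}{r\eta}\Big)^{2r^2},
\]
since the sum is at most $Crd$. It remains to check that $(r/d)\log(Cd/(r\eta))\le q/1024$. For small rank the left side is $O(d^{-19/20}\log d)$. For large rank the inequality holds once $\kappa$ is small in terms of $q_0$.
\end{proof}

\subsection{Adding one point}

Call a probability measure $\nu\ll\mu$ \emph{spread} if
\[
\iint_{Q>q}\bar R\rd\nu\rd\nu\le e^{-\Lambda/4}.
\]
We show that a new point costs a spread measure little more than its expected share of mass. The tool is the following estimate, proved in Section~\ref{sec:smallball}. It depends on neither the degree nor the dimension.

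\begin{lemma}[A small ball estimate]\label{lem:smallball}
Let $P$ be a real polynomial of a standard Gaussian vector $x$. Assume that $\sum_ke^{38k}\|P^{(k)}\|^2\le B$ and $\PP[|P(x)|\ge1/2]\ge1/2$. Then for all $t\ge0$,
\[
\PP[|P(x)|\le e^{-t}]\le C(1+B)e^{-\sqrt t/4}.
\]
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
Let $\nu$ be spread and $x\sim\mcN(0,\Id_d)$. Let $L:=\int f_S(x)\,\nu(\mathrm dS)$, and let $Y$ be $\log(1/L)$ truncated to the interval $[-1,K]$. Then
\[
\PP[L\le e^{-t}]\le Ce^{-c\sqrt t}\quad(0\le t\le K),\qquad\qquad \EE Y\le Cq^{3/2}.
\]
\end{lemma}

\begin{proof}
We have $\EE L=1$ and $\EE L^2=\iint R\rd\nu\rd\nu$. So Lemma~\ref{lem:pair}$(iii)$ gives $\Var L\le Cq^2+e^{-\Lambda/4}\le Cq^2$. By eq.~\eqref{eq:lowdeg} below, every pair satisfies $\langle f_S^{>k},f_{S'}^{>k}\rangle\le R+2^ke^{Cr}$. We use this when $Q>q$, and Lemma~\ref{lem:pair}$(iv)$ when $Q\le q$. Since $\Lambda\ge rd^{3/4}/512$, we get for $0\le k\le K$
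\[
\|L^{>k}\|^2\le Cb^{-k}+(1+2^ke^{Cr})e^{-\Lambda/4}\le Cb^{-k}.
\]
Thus $P:=L^{\le K}$ satisfies $\sum_ke^{38k}\|P^{(k)}\|^2\le C$. It has mean $1$ and variance at most $Cq^2$, so $\PP[P\ge1/2]\ge1/2$. Lemma~\ref{lem:smallball} now gives, for $t\le K$,
\[
\PP[L\le e^{-t}]\le\PP[|P|\le2e^{-t}]+e^{2t}\|L^{>K}\|^2\le Ce^{-c\sqrt t}.
\]
In particular $\EE Y^4\le C$. The quantity $(1-L)+(1-L)^2$ is at least $Y$ when $L\ge1/2$, and is nonnegative when $L<1/2$. By the inequalities of H\"older and Chebyshev,
\[
\EE Y\le\Var L+(\EE Y^4)^{1/4}\,\PP[L<1/2]^{3/4}\le Cq^{3/2}.\qedhere
\]
\end{proof}

\subsection{Ending the proof}

Lemma~\ref{lem:step} loses $O(q^{3/2})$ per point, while Corollary~\ref{cor:energy} leaves a margin of order $q$ per point. We now combine the two. When $Z_m>0$, let $\nu_m$ be the probability measure with density $Z_m^{-1}\prod_{i\le m}f_S(x_i)$ with respect to $\mu$. Then $Z_{m+1}/Z_m=\int f_S(x_{m+1})\,\nu_m(\mathrm dS)$. Put
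\[
B_m:=\iint_{Q>q}\bar R\,\prod_{i\le m}f_S(x_i)f_{S'}(x_i)\,\mu(\mathrm dS)\mu(\mathrm dS').
\]
The measure $\nu_m$ is spread exactly when $B_m\le e^{-\Lambda/4}Z_m^2$. If $Z_m>0$ and $\nu_m$ is spread, let $Y_{m+1}$ be $\log(Z_m/Z_{m+1})$ truncated to $[-1,K]$. Otherwise let $Y_{m+1}:=0$. Consider the events
\begin{align*}
E_1&:=\{B_m\le e^{-\Lambda/2}\text{ for all }m<D\},\\
E_2&:=\{Z_{m+1}>e^{-K}Z_m\text{ for all }m<D\text{ such that }Z_m>0\text{ and }\nu_m\text{ is spread}\},\\
E_3&:=\{Y_1+\dots+Y_m\le\Lambda/8\text{ for all }m\le D\}.
\end{align*}
For $m<D$, Corollary~\ref{cor:energy} gives $\EE B_m=\iint_{Q>q}\bar RR^m\rd\mu\rd\mu\le e^{-\Lambda}$. Hence $\PP[E_1^c]\le De^{-\Lambda/2}$. Lemma~\ref{lem:step}, applied conditionally on $x_1,\dots,x_m$, gives $\PP[E_2^c]\le CDe^{-c\sqrt K}$. It also shows that every partial sum of the conditional means of the $Y_m$ is at most $CDq^{3/2}$, which is at most $\Lambda/16$ if $q_0$ is small. By the maximal Azuma--Hoeffding inequality,
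\[
\PP[E_3^c]\le\exp\Big(-\frac{c\Lambda^2}{DK^2}\Big)\le\exp(-cd^{9/20}).
\]

We claim that on $E_1\cap E_2\cap E_3$ we have $Z_m\ge e^{-\Lambda/8}$ for all $m\le D$. This holds for $Z_0=1$. Suppose that it holds up to some $m<D$. By $E_1$, the measures $\nu_0,\dots,\nu_m$ are spread. By $E_2$, we then have $\log(Z_j/Z_{j+1})\le Y_{j+1}$ for all $j\le m$. Summing and using $E_3$ gives $Z_{m+1}\ge e^{-\Lambda/8}$, which proves the claim.

Therefore $\PP[Z_D=0]\le Cd^2\exp(-cd^{1/80})$. With Lemma~\ref{lem:exact}, this proves Proposition~\ref{prop:main} and Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

By monotonicity we may take $n=\lceil\alpha'd^2\rceil$ for a fixed $\alpha'>a(\kappa)$. In this section constants may depend on $\alpha'$ and $\kappa$. Let
\[
\mathcal T:=\{B\in\mcS_d:\ B\succeq0,\ \mathrm{rank}(B)\le\kappa d,\ \|B\|_F\le1\},\qquad w(W):=\sup_{B\in\mathcal T}\langle W,B\rangle,
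\]
and let $W,W_1,\dots,W_n$ be independent standard Gaussian vectors of $\mcS_d$, independent of the points. In terms of the ordered eigenvalues, $w(W)^2=\sum_{j\le\kappa d}\lambda_j(W)_+^2$. Wigner's theorem thus gives $\EE w(W)=(\sqrt{a(\kappa)}+o(1))d$. Fix $\eps_0>0$ such that $\EE w(W)\le(1-4\eps_0)\sqrt n$ for large $d$.

\subsection{Reducing to a net}

For $M\in\mcS_d$, let $\xi_i(M):=(x_i^\T Mx_i-\Tr M)/\sqrt2$. It is centered, with variance $\|M\|_F^2$. By symmetrization and contraction, with independent signs $\epsilon_i$,
\[
\EE\sup_{\|M\|_F\le1}\sum_{i=1}^n|\xi_i(M)|\le n+\sqrt2\,\EE\Big\|\sum_{i=1}^n\epsilon_i(x_ix_i^\T-\Id_d)\Big\|_F\le n+\sqrt{2nd(d+1)}\le Cn.
\]
Fix $T\ge1$ and $\delta\in(0,1)$. Outside an event of probability $C/T$, this supremum is at most $Tn$. Suppose that this is so, and that there is a fit of rank at most $\kappa d$. Normalizing it gives $S\in\mathcal T$ with $\|S\|_F=1$ and $\xi_1(S)=\dots=\xi_n(S)=s$, where $|s|\le T$.

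Let $k:=\lceil\sqrt d\rceil$. A \emph{head} is a triple $(V,\lambda,s)$, where $V\in\R^{d\times k}$ is an orthonormal frame, $\lambda\in\R^k$ has norm at most $1$, and $|s|\le T$. To a head we attach $H:=V\mathrm{Diag}(\lambda)V^\T$ and
\[
\mathcal B:=\{B\in\mathcal T:\ BV=0,\ \|B\|_\op\le d^{-1/4},\ \|H\|_F^2+\|B\|_F^2\ge1/2\}.
\]
Take a Euclidean $(1/d)$-net of the set of heads, with $\exp(O(d^{3/2}\log d))$ elements. Discard those for which $\mathcal B$ is empty. For each remaining head choose a $\delta$-net $\mathcal B_\delta\subset\mathcal B$ with at most $(3/\delta)^{d^2}$ elements, and set
\[
h_i:=\xi_i(H)-s,\qquad\varphi(y):=\min(|y|,1),\qquad\mcE:=\min_{B\in\mathcal B_\delta}\sum_{i=1}^n\varphi(h_i+\xi_i(B)).
\]

The top $k$ eigenpairs of $S$ define a head, and $S=H+B$ with $B\in\mathcal B$. Replace this head by a nearest head $(V',\lambda',s')$ of the net. Replace $B$ by $\Pi B\Pi$, where $\Pi:=\Id_d-V'V'^\T$. Both $H$ and $B$ move by $O(1/d)$ in Frobenius norm, and $\Pi B\Pi$ lies in the set $\mathcal B$ of the new head. So for large $d$,
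\begin{equation}\label{eq:smallloss}
\mcE\le2T\delta n\quad\text{for some head of the net.}
\end{equation}

\subsection{Comparison with a Gaussian model}

Fix a head, and define $\mcE_G$ as $\mcE$ with $\langle W_i,B\rangle$ in place of $\xi_i(B)$. We claim that, uniformly in the head,
\begin{equation}\label{eq:lindeberg}
\EE\mcE=\EE\mcE_G+o(n).
\end{equation}
Replacing $\min_B(\cdot)$ by $-\beta^{-1}\log\sum_Be^{-\beta(\cdot)}$ costs at most $\beta^{-1}d^2\log(3/\delta)$. So it suffices to treat this soft minimum for each fixed $\beta>0$. Exchange the $n$ terms one at a time. With $g:=e^{-\beta\varphi}$, the $i$-th exchange changes the expectation, up to sign, by
\[
\frac1\beta\Big(\EE\log\int g(h_i+\xi_i(B))\,\nu(\mathrm dB)-\EE\log\int g(h_i+\langle W_i,B\rangle)\,\nu(\mathrm dB)\Big).
\]
Here $\nu$ is a probability measure on $\mathcal B_\delta$ that is independent of $(x_i,W_i)$. Since $BV=0$, the variable $h_i$ is independent of $(\xi_i(B))_{B\in\mathcal B}$. Both integrals lie in $[e^{-\beta},1]$, where the logarithm is a uniform limit of polynomials. It is therefore enough to show that, for each fixed $m$,
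\[
\EE\prod_{j=1}^mg(h+\xi_i(B_j))-\EE\prod_{j=1}^mg(h+\langle W_i,B_j\rangle)\longrightarrow0
\]
uniformly in $h\in\R$ and $B_1,\dots,B_m\in\mathcal B$. For fixed $u\in\R^m$ and $M=\sum_ju_jB_j$, diagonalizing $M$ gives
\[
\EE e^{\mathrm i\xi_i(M)}=\exp\big(-\tfrac12\|M\|_F^2+O(\|M\|_\op\|M\|_F^2)\big)=\EE e^{\mathrm i\langle W_i,M\rangle}+o(1).
\]
Along any sequence on which the Gram matrix of the $B_j$ converges, the two $m$-dimensional vectors thus have the same weak limit. The Gram matrices are bounded, and the test functions are bounded and Lipschitz uniformly in $h$. This proves eq.~\eqref{eq:lindeberg}.

\subsection{Ending the proof}

Let $I\subset[n]$ with $|I|\ge(1-\eps_0)n$. Write $h_I:=(h_i)_{i\in I}$, and let $z\sim\mcN(0,\Id_{|I|})$ be independent of the rest. Gordon's min--max inequality \cite{Gor}, in the form given in \cite{TOH}, states that for fixed $h_I$ and every $t\in\R$,
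\[
\PP\Big[\min_{B\in\mathcal B_\delta}\big\|(h_i+\langle W_i,B\rangle)_{i\in I}\big\|<t\Big]\le2\,\PP\Big[\min_{B\in\mathcal B_\delta}\Big(\big\|h_I+\|B\|_F\,z\big\|-\langle W,B\rangle\Big)\le t\Big].
\]
Split $z=z_\parallel+z_\perp$ along and orthogonally to $h_I$. With probability at least $1-Ce^{-cn}$ we have $w(W)\le(1-3\eps_0)\sqrt n$ and $\|z_\perp\|\ge(1-2\eps_0)\sqrt n$. With $\tau:=\|B\|_F\le1$, the expression minimized on the right is then at least
\begin{equation}\label{eq:gordon}
\sqrt{\tau^2(1-2\eps_0)^2n+(\|h_I\|-\|z_\parallel\|)_+^2}-\tau(1-3\eps_0)\sqrt n .
\end{equation}
If $\|H\|_F\le1/2$, then $\tau\ge1/2$, and \eqref{eq:gordon} is at least $\eps_0\sqrt n/2$. If $\|H\|_F>1/2$, the $h_i$ are i.i.d.\ quadratic polynomials of Gaussian variables with $\EE h_i^2\ge1/4$. Hypercontractivity and the Paley--Zygmund inequality give $\PP[|h_i|\ge1/4]\ge c$. So for some $c_1\in(0,1)$, we have $\|h_I\|-\|z_\parallel\|\ge c_1\sqrt n$ with probability at least $1-Ce^{-cn}$. In that case \eqref{eq:gordon} is at least $c_1^2\sqrt n/3$.

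Now take a union bound over all $I$ with $|I^c|\le\gamma n$, for a small constant $\gamma\in(0,\eps_0)$. With probability at least $1/2$,
\[
\sum_{i\in I}(h_i+\langle W_i,B\rangle)^2\ge c_2n\qquad\text{for all such }I\text{ and all }B\in\mathcal B_\delta .
\]
Given $B$, consider $I=\{i:|h_i+\langle W_i,B\rangle|\le1\}$. Either $|I^c|>\gamma n$ or the last display applies, and so $\mcE_G\ge\min(\gamma,c_2)n$. By eq.~\eqref{eq:lindeberg}, $\EE\mcE\ge c_3n$ for large $d$, where $c_3>0$ depends on none of $T$, $\delta$ and the head.

Changing one point changes $\mcE$ by at most $1$. Hence $\PP[\mcE\le c_3n/2]\le e^{-c_3^2n/2}$ by McDiarmid's inequality. Choose $\delta\le c_3/(4T)$. There are $e^{o(n)}$ heads in the net, so the probability of \eqref{eq:smallloss} tends to $0$. Thus $\limsup_{d\to\infty}\PP[\rk(n,d)\le\kappa d]\le C/T$, and $T$ is arbitrary. \qed

\section{Auxiliary proofs}

We return to the notation of Section~\ref{sec:main}.

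\subsection{Some Gaussian estimates}

\noindent\textbf{Radial bounds --}
Let $z\sim\mcN(0,\Id_k)$, and let $\chi_k$ be the value at $k$ of the density of $\|z\|^2$. Stirling's formula gives $\chi_k=e^{O(1/k)}/\sqrt{4\pi k}$. The density of $\log(\|z\|^2/k)$ at $y$ is $k\chi_k\exp\{-k(e^y-1-y)/2\}\le k\chi_k$. So for every $B\succeq0$,
\begin{equation}\label{eq:radial}
\PP\Big[z^\T Bz\in J\ \Big|\ \frac z{\|z\|}\Big]\le k\chi_k\log\frac{r+\sigma}{r-\sigma}\le2\sigma(1+\sigma)\frac{k\chi_k}r .
\end{equation}
For a lower bound, take $k=r$ and $B=A\in\mcA$. The same density is at least $r\chi_r(1-ry^2/2)$ for $|y|\le1$. Given the direction $\theta$ of $z$, we integrate it over an interval of length at least $2\sigma/r$, on which $|y|\le2|\theta^\T(A-\Id)\theta|+2\sigma/r$. Moreover
\begin{equation}\label{eq:sphere}
\EE(\theta^\T M\theta)^2=\frac{(\Tr M)^2+2\|M\|_F^2}{r(r+2)}\qquad(M\in\mcS_r),
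\end{equation}
which is at most $2\eta^2/r$ for $M=A-\Id$. Together with eq.~\eqref{eq:radial}, this gives
\begin{equation}\label{eq:pi}
\pi_S=2\sigma\chi_r\,(1+O(q^2)).
\end{equation}

\head{Coordinates for a pair}
The set $\mcA$ is invariant under orthogonal conjugation. So for a given pair $S,S'$ we may choose the frames such that $O^\T O'=\rho:=\mathrm{Diag}(\rho_j)$, with $\rho_j=\sqrt{t_j}$. Then $z:=O^\T x$ and $z':=O'^\T x$ are standard Gaussian vectors with cross-covariance $\rho$, and
\[
F:=x^\T Sx=z^\T Az,\qquad F':=x^\T S'x=z'^\T A'z'.
\]
The density of $(z,z')$ with respect to the product of its marginals is Mehler's kernel
\begin{equation}\label{eq:mehler}
\mathcal M_\rho(z,z')=\prod_{j=1}^r\frac1{\sqrt{1-\rho_j^2}}\exp\Big(\frac{2\rho_jz_jz_j'-\rho_j^2(z_j^2+z_j'^2)}{2(1-\rho_j^2)}\Big)=\sum_{\gamma\in\mathbb N^r}\rho^\gamma H_\gamma(z)H_\gamma(z').
\end{equation}
Here the $H_\gamma$ are the orthonormal Hermite polynomials, and the series converges locally uniformly. In particular the kernel is positive semidefinite.

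For complex $|s|\le1$ let $R_s:=\sum_ks^k\langle f_S^{(k)},f_{S'}^{(k)}\rangle$. For $s\in[0,1]$, this is the value of $R$ when $\rho$ is replaced by $s\rho$. So if $\zeta,\zeta'$ are independent, with the laws of $z$ given $F\in J$ and of $z'$ given $F'\in J$, then
\begin{equation}\label{eq:Rs}
R_s=\EE\,\mathcal M_{s\rho}(\zeta,\zeta'),\qquad\|\zeta\|^2,\|\zeta'\|^2\le2r .
\end{equation}
The same formula with $S'=S$ and $s=1/2$ gives $\sum_k2^{-k}\|f_S^{(k)}\|^2\le e^{Cr}$. Hence
\begin{equation}\label{eq:lowdeg}
\|f_S^{\le k}\|^2\le2^ke^{Cr}.
\end{equation}

\head{Scalar correlations}
For $t=s^2$ with $s\in[0,1)$, and $\theta'$ an independent copy of $\theta$, let
\[
\Phi(t):=\EE\,\mathcal M_{s\Id}(\sqrt r\theta,\sqrt r\theta')=(1-t)^{-r/2}e^{-rt/(1-t)}\,\psi\Big(\frac{rs}{1-t}\Big),\qquad\psi(y):=\EE e^{y\theta_1}.
\]
The next lemma rests on a bound for a ratio of Bessel functions, of the type studied by Amos \cite{Amos}.

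\begin{lemma}\label{lem:scalar}
For $r\ge2$, we have $\Phi(t)\le e^{-t/32}(1-t)^{-1/2}$ on $[0,1)$, and $\Phi(t)\le1+2t^2$ on $[0,1/2]$.
\end{lemma}

\begin{proof}
Put $y:=rs/(1-t)$, $\beta:=(1-t)/(1+t)$, $m:=\psi'(y)/\psi(y)$ and $\bar m:=s(1+\beta/r)$. Differentiating gives
\[
\frac{\mathrm d}{\mathrm ds}\log\big(\Phi(t)\sqrt{1-t}\big)=\frac{r(1+t)}{(1-t)^2}\,(m-\bar m).
\]
For small $s>0$ we have $m=s+O(s^3)<\bar m$. The equation $\psi''+(r-1)\psi'/y=\psi$ gives $\mathrm dm/\mathrm dy=1-m^2-(r-1)m/y$. On the other hand, direct computation gives
\[
1-\bar m^2-\frac{(r-1)\bar m}y=\frac{\beta^2}{r^2},\qquad\frac{\mathrm d\bar m}{\mathrm dy}=\frac{\beta^2(1+t)}r\Big(1+\frac{\beta+\beta^2-1}r\Big)>\frac{\beta^2}{r^2}.
\]
So there can be no first point $s>0$ at which $m=\bar m$. Hence $\Phi(t)\sqrt{1-t}$ decreases from its value $1$ at $t=0$.

By eq.~\eqref{eq:mehler}, $\Phi$ is a power series in $t$ with nonnegative coefficients. We have $\Phi'(0)=r/2-r+r/2=0$ and $\Phi(1/2)\le\sqrt2$. So $\Phi(t)\le1+4(\sqrt2-1)t^2\le1+2t^2$ on $[0,1/2]$. It follows that $\Phi(t)\sqrt{1-t}\le e^{-t/4}$ for $t\le1/8$. By monotonicity it is at most $e^{-1/32}$ for $t\ge1/8$.
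\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{sec:pair}

By eq.~\eqref{eq:pi},
\begin{equation}\label{eq:Rprob}
R=(1+O(q^2))\,\frac{\PP[F\in J,\,F'\in J]}{(2\sigma\chi_r)^2}.
\end{equation}

\head{Proof of $(i)$}
We restrict $x$ and $M:=S'-S$ to the $2r$-dimensional space spanned by the two ranges, and write $\omega:=x/\|x\|$. If $F,F'\in J$, then $\|x\|^2\ge r/4$, and so $|\omega^\T M\omega|\le8\sigma/r$. We use eq.~\eqref{eq:radial}, then the independence of $\omega$ and $\|x\|$, with $\PP[\|x\|^2\le4r]\ge1/2$. This gives
\[
\PP[F,F'\in J]\le\frac{C\sigma}{\sqrt r}\,\PP\Big[|\omega^\T M\omega|\le\frac{8\sigma}r\Big]\le\frac{C\sigma}{\sqrt r}\,\PP\big[|x^\T Mx|\le32\sigma\big].
\]
Let $\lambda_1,\dots,\lambda_{2r}$ be the eigenvalues of $M$. Bounding the density of $x^\T Mx$ by Fourier inversion, we get
\[
R\le C\sqrt r\int_\R\prod_{j=1}^{2r}(1+4u^2\lambda_j^2)^{-1/4}\rd u .
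\]
Since $M=[O',O]\,\mathrm{Diag}(A',-A)\,[O',O]^\T$, we have $|\det M|=\det A\det A'\prod_j(1-t_j)\ge(G/2)^{2r}$. Recall Minkowski's inequality $\det(\Id+X)\ge(1+(\det X)^{1/k})^k$ for positive semidefinite $X\in\mcS_k$. Together with Bernoulli's inequality and $r\ge2$, it shows that
\[
\prod_j(1+4u^2\lambda_j^2)\ge(1+u^2G^2)^{2r}\ge(1+ru^2G^2/2)^4 .
\]
The same product is also at least $4u^2\|M\|_F^2=4ru^2\Delta^2$. Using each bound with exponent $1/8$,
\[
R\le C\sqrt r\int_\R(\sqrt r\Delta|u|)^{-1/4}(1+ru^2G^2/2)^{-1/2}\rd u\le C\Delta^{-1/4}G^{-3/4}.
\]

\head{Proof of $(ii)$ and $(iii)$ for small rank}
Let $p_\rho(A,A')$ be the joint density of $(z^\T Az,z'^\T A'z')$ at $(r,r)$. The density at $(y,y')\in J^2$ is $\frac{r^2}{yy'}\,p_\rho(rA/y,rA'/y')$. By eq.~\eqref{eq:Rprob}, it suffices to prove the two bounds for $p_\rho(A,A')/\chi_r^2$, assuming only $\|A-\Id\|_\op,\|A'-\Id\|_\op\le2\eta$.

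First let $A=A'=\Id$, and put $t_\theta:=\sum_jt_j\theta_j^2$. The formula for the volume of an ellipsoid reads $\EE(\theta^\T X\theta)^{-r/2}=(\det X)^{-1/2}$ for $X\succ0$. So for $u,v\ge0$,
\[
\EE e^{-(u\|z\|^2+v\|z'\|^2)/2}=\prod_j\big((1+u)(1+v)-uvt_j\big)^{-1/2}=\EE\big((1+u)(1+v)-uvt_\theta\big)^{-r/2}.
\]
Hence the law of $(\|z\|^2,\|z'\|^2)$ is a mixture of the laws obtained with cross-covariance $\sqrt{t_\theta}\,\Id$. All densities are continuous on $(0,\infty)^2$, and therefore $p_\rho(\Id,\Id)=\chi_r^2\,\EE\Phi(t_\theta)$. By Lemma~\ref{lem:scalar} and the inequalities of Cauchy--Schwarz and Jensen,
\begin{equation}\label{eq:iso1}
\EE\Phi(t_\theta)\le\big(\EE e^{-t_\theta/16}\big)^{1/2}\big(\EE(1-t_\theta)^{-r/2}\big)^{1/r}\le e^{-Q/64}G^{-1}.
\end{equation}
Here we used $r\ge2$, and $e^{-t/16}\le1-t/32$ on $[0,1]$. If $Q\le2q$, then $t_\theta\le2rq\le1/2$, and eq.~\eqref{eq:sphere} gives
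\begin{equation}\label{eq:iso2}
\EE\Phi(t_\theta)\le1+2\EE t_\theta^2\le1+6Q^2 .
\end{equation}

Now let $A,A'$ be general. The number $p_\rho(A,A')$ is the integral of the positive semidefinite kernel $\mathcal M_\rho$ against a product of two finite measures, carried by $\{z^\T Az=r\}$ and $\{z'^\T A'z'=r\}$. So $p_\rho(A,A')^2\le p_\rho(A,A)\,p_\rho(A',A')$, and we may assume that $A'=A$.

Define $\tilde\rho\in\mcS_r$ by $\Id-\tilde\rho=A^{1/2}(\Id-\rho)A^{1/2}$. Its ordered eigenvalues satisfy $1-\tilde\rho_j=(1+O(\eta))(1-\rho_j)$, and thus $1-\tilde\rho_j^2=(1+O(\eta))(1-t_j)$. Let $(y,y'):=(A^{1/2}z,A^{1/2}z')$. The vectors $(y-y')/\sqrt2$ and $(y+y')/\sqrt2$ are independent, with covariances $\Id-\tilde\rho$ and $\Id+\tilde\rho+2(A-\Id)$. For a standard pair with cross-covariance $\tilde\rho$, they would be $\Id-\tilde\rho$ and $\Id+\tilde\rho\succeq\Id/2$. On $\{\|y\|^2=\|y'\|^2=r\}$ the two joint densities thus differ by a factor $e^{O(r\eta)}$. Since $r\eta=q^2$,
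\[
p_\rho(A,A)\le e^{Cq^2}p_{\tilde\rho}(\Id,\Id).
\]
The last density depends only on the numbers $\tilde\rho_j^2$. Their overlap is $Q+O(\eta)$, and their value of $G$ is $(1+O(\eta))G$. So eqs.~\eqref{eq:iso1} and \eqref{eq:iso2} give $(ii)$ and $(iii)$.

\head{Proof of $(iv)$ for small rank}
If $Q\le q$, then $r\|\rho\|_\op\le r\sqrt{rq}\le d^{-1/20}$. By eqs.~\eqref{eq:mehler} and \eqref{eq:Rs}, for large $d$ the function $R_s$ extends analytically to $|s|\le b$, with $|R_s|\le2$ there. Cauchy's estimate gives $|\langle f_S^{(k)},f_{S'}^{(k)}\rangle|\le2b^{-k}$ for all $k$, and $(iv)$ follows.

\head{Proof of $(ii)$ for large rank}
In this regime $1/r\le q^2$ for large $d$. Write $z'=\rho z+N^{1/2}g$, where $N:=\Id-\rho^2$ and $g$ is standard Gaussian and independent of $z$. Then
\[
F'=z^\T\rho A'\rho z+2g^\T Vz+g^\T Hg,\qquad V:=N^{1/2}A'\rho,\quad H:=N^{1/2}A'N^{1/2}.
\]
For $v\in\R$, let $X:=\Id+4v^2H^2$ and $B:=4v^2V^\T X^{-1}V$. Diagonalizing $H$ shows that
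\[
\big|\EE[e^{\mathrm ivF'}\mid z]\big|=(\det X)^{-1/4}e^{-z^\T Bz/2}.
\]
We bound the conditional density of $F'$ by Fourier inversion. We then absorb $e^{-z^\T Bz/2}$ into the Gaussian density of $z$ and apply eq.~\eqref{eq:radial}. This yields
\[
\PP[F,F'\in J]\le(2\sigma)^2(1+\sigma)\chi_r\cdot\frac1{2\pi}\int_\R(\det X)^{-1/4}\det(\Id+B)^{-1/2}\rd v .
\]
By Sylvester's identity,
\[
\det X\,\det(\Id+B)^2\ge\det X\,\det(\Id+2B)=\det\big(\Id+4v^2(H^2+2VV^\T)\big).
\]
Moreover $H^2+2VV^\T=N^{1/2}A'(\Id+\rho^2)A'N^{1/2}$. Since $1+t\ge2^t$ on $[0,1]$, its determinant is at least $G_1^{2r}$, where $G_1:=(1-\eta)2^{Q/2}G$. By Minkowski's inequality the integrand is at most $(1+4v^2G_1^2)^{-r/4}$. Finally,
\[
\frac1{2\pi}\int_\R(1+4v^2)^{-r/4}\rd v=\frac{\Gamma(r/4-1/2)}{4\sqrt\pi\,\Gamma(r/4)}=(1+O(1/r))\chi_r .
\]
So eq.~\eqref{eq:Rprob} gives $R\le(1+Cq^2)2^{-Q/2}G^{-1}$, which implies $(ii)$.

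\head{Proof of $(iii)$ for large rank}
Let $\phi_s(u,v)$ be the characteristic function of $(F,F')$ when the cross-covariance is $s\rho$. Write $(u,v)=\tau(\cos\vartheta,\sin\vartheta)$ and $M:=uS+vS'$. Then $|\phi_1(u,v)|=\det(\Id+4M^2)^{-1/4}$. We have $4\|M\|_\op^2\le10\tau^2$, and
\[
m(\vartheta):=\tau^{-2}\Tr M^2=r\big(1+Q\sin2\vartheta+O(\eta)\big).
\]
By concavity, $\log(1+y)\ge\frac y{10\tau^2}\log(1+10\tau^2)$ for $0\le y\le10\tau^2$. Hence
\begin{equation}\label{eq:phi1}
|\phi_1(u,v)|\le(1+10\tau^2)^{-m(\vartheta)/10}.
\end{equation}
When $Q\le q$, the joint density of $(F,F')$ is therefore at most
\[
\frac1{4\pi^2}\int_0^{2\pi}\frac{\mathrm d\vartheta}{2(m(\vartheta)-10)}=\frac{1+O(Q^2+\eta+1/r)}{4\pi r}=(1+O(q^2))\chi_r^2 .
\]
The term linear in $Q$ vanishes because $\sin2\vartheta$ has mean zero. This proves $(iii)$.

\head{Proof of $(iv)$ for large rank}
Let $\hat J(u):=\int_Je^{-\mathrm iuy}\rd y$. For $s\in[0,1]$, Fourier inversion gives
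\begin{equation}\label{eq:fourier}
R_s=\iint_{\R^2}\frac{\hat J(u)\hat J(v)}{4\pi^2\pi_S\pi_{S'}}\,\phi_s(u,v)\rd u\rd v ,
\end{equation}
and the fraction has modulus at most $Cr$. Put $T_u:=2\mathrm iuA(\Id-2\mathrm iuA)^{-1}$, and define $T_v'$ in the same way from $A'$. Then $\|T_u\|_\op\le\min(1,3|u|)$, and likewise for $T'_v$. Taking a Schur complement,
\[
\phi_s(u,v)=\phi_0(u,v)\det(\Id-s^2T_v'\rho T_u\rho)^{-1/2},\qquad|\phi_0(u,v)|\le(1+u^2)^{-r/4}(1+v^2)^{-r/4},
\]
where the branch is chosen by continuity from $s=0$. Set $\lambda:=\|T_u\|_\op\|T_v'\|_\op$. The matrix $T_v'\rho T_u\rho$ has operator norm at most $\lambda$ and nuclear norm at most $\lambda\|\rho\|_F^2\le\lambda rq$. Expanding the logarithm of the determinant, we see that $\phi_s$ is analytic in $s$ as long as $|s|^2\lambda\le1/2$, and that in this region
\begin{equation}\label{eq:phis}
|\phi_s|\le|\phi_0|\exp(|s|^2\lambda rq).
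\end{equation}

Let $\Psi(s)$ be the part of the integral \eqref{eq:fourier} over the square $|u|,|v|\le1/(5b)$. On this square $b^2\lambda\le9/25$. So $\Psi$ is analytic on $|s|\le b$, and there
\[
|\Psi(s)|\le Cr\iint\exp\Big(-\frac r8(u^2+v^2)+9b^2rq|uv|\Big)\rd u\rd v\le C,
\]
provided that $q_0\le1/(100b^2)$. Next consider the part outside the square. By analytic continuation, eq.~\eqref{eq:fourier} holds for complex $|s|\le1/2$. There, eq.~\eqref{eq:phis} with $\lambda\le1$ gives $|R_s-\Psi(s)|\le Cre^{rq/4}e^{-cr}$, which is at most $Ce^{-cr/2}$ if $q_0$ is small. At $s=1$, eq.~\eqref{eq:phi1} gives $|R-\Psi(1)|\le Ce^{-cr}$.

Let $\Psi_j$ be the Taylor coefficients of $\Psi$. Cauchy's estimates give $|\Psi_j|\le Cb^{-j}$ and $|\langle f_S^{(j)},f_{S'}^{(j)}\rangle-\Psi_j|\le C2^je^{-cr}$. Hence
\[
\langle f_S^{>k},f_{S'}^{>k}\rangle=R-\sum_{j\le k}\langle f_S^{(j)},f_{S'}^{(j)}\rangle=\sum_{j>k}\Psi_j+O(2^ke^{-cr})=O(b^{-k}),
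\]
because $k\le d^{1/40}$ and $r>d^{1/20}$. \qed

\subsection{Proof of Lemma~\ref{lem:volume}}\label{sec:volume}

Fix $S=OAO^\T$. Write $O'=XW^{-1/2}$, where $X\in\R^{d\times r}$ is standard Gaussian and $W:=X^\T X$. The frame $O'$ is uniform and independent of $W$. Let $W_1:=X^\T(\Id-OO^\T)X$. Then $W$ and $W_1$ are Wishart matrices with $d$ and $d-r$ degrees of freedom. The eigenvalues of $W^{-1/2}W_1W^{-1/2}$ are the $1-t_j$, so
\[
G^{2r}=\frac{\det W_1}{\det W},\qquad\Tr W_1\le r(1-Q)\|W\|_\op .
\]
With $h:=(d-2r)/2$, independence gives
\begin{equation}\label{eq:wishart}
\EE\big[G^{-2rh}\ind\{1-Q\le\tau^2\}\big]\cdot\EE\big[(\det W)^{-h}\ind\{\|W\|_\op\le25r\}\big]\le\EE\big[(\det W_1)^{-h}\ind\{\Tr W_1\le25r^2\tau^2\}\big].
\end{equation}
The Wishart density with $k\ge r$ degrees of freedom is $(\det W)^{(k-r-1)/2}e^{-\Tr W/2}/N_k$, where
\[
N_k=2^{kr/2}\pi^{r(r-1)/4}\prod_{j=1}^r\Gamma\Big(\frac{k-r+j}2\Big).
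\]
The weight $\det^{-h}$ thus lowers the degrees of freedom of $W$ to $2r$, and those of $W_1$ to $r$.

A standard Gaussian $2r\times r$ matrix has expected operator norm at most $(1+\sqrt2)\sqrt r$. By Markov's inequality, the second factor in eq.~\eqref{eq:wishart} is at least $N_{2r}/(2N_d)$. A ball of radius $5r\tau$ in $\R^{r\times r}$ has volume at most $(C\tau)^{r^2}$. So the right side of eq.~\eqref{eq:wishart} is at most $(C\tau)^{r^2}N_r/N_{d-r}$. The ratio $\Gamma(y+r/2)/\Gamma(y)$ lies between $(cr)^{r/2}$ and $(y+r/2)^{r/2}$ for $y\ge1/2$. Hence $N_rN_d/(N_{d-r}N_{2r})\le(Cd/r)^{r^2/2}$, and
\begin{equation}\label{eq:grass}
\EE\big[G^{-r(d-2r)}\ind\{1-Q\le\tau^2\}\big]\le\big(C\tau\sqrt{d/r}\big)^{r^2}.
\end{equation}

Now suppose that $\Delta\le\tau$. First, $r\Delta^2\ge\|(\Id-OO^\T)S'\|_F^2\ge(1-\eta)^2r(1-Q)$, so $1-Q\le4\tau^2$. Second, $A'$ lies in the ball of $\mcS_r$ with center $O'^\T SO'$ and radius $\tau\sqrt r$. This ball has volume at most $(C\tau/\sqrt r)^p$. A standard Gaussian vector of $\mcS_r$ has density at most $1$, and lies in $(C\sqrt r/\eta)(\mcA-\Id)$ with probability at least $1/2$. So $\mcA$ has volume at least $(c\eta/\sqrt r)^p$. Therefore
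\[
\PP[\Delta\le\tau\mid O']\le(C\tau/\eta)^p\,\ind\{1-Q\le4\tau^2\}.
\]
Since $G$ and $Q$ do not depend on $A'$, and $p\le r^2$, the lemma follows from eq.~\eqref{eq:grass}. \qed

\subsection{Proof of Lemma~\ref{lem:smallball}}\label{sec:smallball}

We use the following form of Cartan's estimate.

\begin{proposition}[{\cite[Chapter I, Theorem 11]{Lev}}]\label{prop:cartan}
Let $g$ be holomorphic on $|w|\le2e\rho_0$, with $g(0)=1$ and $|g|\le M$, and let $0<\delta\le1$. Then, outside a family of discs whose radii sum to at most $4\delta\rho_0$, every $|w|\le\rho_0$ satisfies
\[
\log|g(w)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)\log M.
\]
\end{proposition}

We may assume that $t$ is larger than a universal constant. Let $x'$ be an independent copy of $x$, and let $h(w):=P(x\cos w+x'\sin w)$. This function is entire and $2\pi$-periodic. For all complex $w$, the addition formula for Hermite polynomials reads
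\[
H_\gamma(x\cos w+x'\sin w)=\sum_{\gamma'\le\gamma}\binom\gamma{\gamma'}^{1/2}(\cos w)^{|\gamma'|}(\sin w)^{|\gamma-\gamma'|}H_{\gamma'}(x)H_{\gamma-\gamma'}(x').
\]
Since $|\cos w|^2+|\sin w|^2=\cosh(2\,\mathrm{Im}\,w)$, orthogonality gives
\[
\EE|h(w)|^2=\sum_k\cosh(2\,\mathrm{Im}\,w)^k\|P^{(k)}\|^2\le B\qquad\text{for }|\mathrm{Im}\,w|\le19 .
\]
Let $M:=\sup\{|h(w)|:|\mathrm{Im}\,w|\le18\}$. By periodicity and the mean value inequality on unit discs, $\EE M^2\le CB$.

For real $w$, the pair $(h(w),h(w+\pi/2))$ has the law of $(P(x),P(x'))$. Averaging over $w$, and writing $|\cdot|$ for the Lebesgue measure of a set, we obtain
\[
\frac12\,\PP[|P(x)|\le e^{-t}]\le\frac1{2\pi}\,\EE\,\big|\{w\in[0,2\pi]:\ |h(w)|\le e^{-t},\ |h(w+\pi/2)|\ge1/2\}\big| .
\]
The event $M>e^{\sqrt t}$ contributes at most $CBe^{-2\sqrt t}$. Suppose that $M\le e^{\sqrt t}$ and that the set above is not empty. Then $|h(w_0)|\ge1/2$ for some real $w_0$. Apply Proposition~\ref{prop:cartan} to $h(w_0+\cdot)/h(w_0)$, with $\rho_0=\pi$ and $\delta=e^{-\sqrt t/4}$; note that $2e\pi<18$. On $[w_0-\pi,w_0+\pi]$, outside a set of measure at most $8\pi\delta$, we get
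\[
\log|h|\ge-\log2-\big(4+\sqrt t/4\big)\big(\sqrt t+\log2\big)>-t .
\]
By periodicity, the set above has measure at most $8\pi e^{-\sqrt t/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}\label{sec:exact}

We make the equations exact one at a time. For $0\le j\le D$, let $\Omega_j$ be the event that some $U\in\R^{d\times r}$ satisfies
\[
\|U^\T U-\Id\|_\op\le\eta,\qquad\|U^\T x_i\|^2=r\quad(i\le j),\qquad\|U^\T x_i\|^2\in J\quad(j<i\le D).
\]
If $Z_D>0$, then $\Omega_0$ holds with $U=OA^{1/2}$. The event $\Omega_D$ provides the required matrix. So it suffices to bound $\PP[\Omega_{j-1}\setminus\Omega_j]$ for each $j\ge1$.

Condition on $(x_i)_{i\ne j}$ and on $\omega_j=x_j/\|x_j\|$. Let $\mathcal U$ be the set of $U$ that satisfy all conditions of $\Omega_j$ except the one on $x_j$. It is the projection of the real algebraic set defined by
\begin{gather*}
U^\T U-(1-\eta)\Id=V_1^\T V_1,\qquad(1+\eta)\Id-U^\T U=V_2^\T V_2,\\
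\|U^\T x_i\|^2=r\quad(i<j),\qquad(\|U^\T x_i\|^2-r)^2+y_i^2=\sigma^2\quad(i>j),
\end{gather*}
with extra variables $V_1,V_2\in\R^{r\times r}$ and $y_i\in\R$. Milnor's theorem \cite{Mil} states that a subset of $\R^N$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{N-1}$ connected components. Here $k=4$ and $N\le3rd$. Hence $\mathcal I:=\{\|U^\T\omega_j\|^2:U\in\mathcal U\}$ is a union of at most $e^{6rd}$ intervals, which do not depend on $\|x_j\|$.

On $\Omega_{j-1}\setminus\Omega_j$, the set $\|x_j\|^2\mathcal I$ meets $J$ but does not contain $r$. So one of the intervals has an endpoint $y$ with $y\|x_j\|^2\in J$. By eq.~\eqref{eq:radial}, this has probability at most $C\sigma\sqrt d$ for each endpoint. Summing over the endpoints and over $j$, we obtain
\[
\PP[\Omega_0\setminus\Omega_D]\le CD\sqrt d\,e^{6rd}\sigma=CD\sqrt d\,e^{-rd}\le e^{-d}.
\]
This proves the lemma. \qed

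\end{document}
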